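# Positive Definiteness of Geodesic Gaussian Kernel Matrices in High Dimensions: A Ricci Curvature Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feragen and Hauberg (COLT 2016) asked when the geodesic kernel matrix of a random sample is positive definite, as a function of the geometry of the space and the spread of the sample. We answer this question for the Gaussian kernel $e^{-\lambda\,\mathrm{dist}^2}$ and Brownian samples in high dimensions. The sample size $n$ may range from a fixed power of the dimension $d$ to $e^{o(\sqrt d)}$. On hyperbolic spaces, positive definite matrices, and all other irreducible symmetric spaces of noncompact type, the transition occurs at $\lambda\asymp\min\{R,\log n/h\}$. Here $-R$ is the Ricci curvature and $h$ is the mean squared distance between samples. On real hyperbolic space with superpolynomial $n$, the threshold is asymptotically $\min\{R/6,\log n/h\}$. On the unit sphere it is instead of order $\log n/\log d$ for small spreads. As an application, we determine when the median heuristic produces a valid kernel matrix.

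## 1. Introduction

Many data sets take values in curved spaces of high dimension. Examples include covariance descriptors, hyperbolic embeddings of hierarchies, and normalized feature vectors. Given observations $x_1,\dots,x_n$ on a $d$-dimensional Riemannian manifold $\mathcal M$, the most direct way to apply a kernel method is to form the matrix

$$\mathbf K_\lambda=\big(\exp\{-\lambda\,\mathrm{dist}(x_i,x_j)^2\}\big)_{1\le i,j\le n},\tag{1}$$

where $1/\lambda>0$ is the bandwidth. Support vector machines and Gaussian processes require this matrix to be positive semidefinite.

On the usual curved spaces, this requirement fails for some configurations of points. Nevertheless, Feragen and Hauberg [8] observed that matrices built from actual data are often positive definite over a wide range of useful bandwidths. They posed the open problem of determining the probability of this event in terms of the geometry and the spread of the sample. Li [14] also asked for a quantitative description of the scales at which positivity is lost.

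We study this problem in the high-dimensional regime

$$d\to\infty,\qquad n\ge d,\qquad \log n=o(\sqrt d).\tag{2}$$

For large $\lambda$, the matrix (1) is close to the identity, so it is positive definite but uninformative. The issue is whether positivity begins earlier. We show that the answer depends on the sign of the curvature.

### 1.1 Some Related Works

Most existing results concern positivity on the whole space. By Schoenberg's theorem [19], the Gaussian kernel is positive definite for all $\lambda$ only if the space embeds isometrically in a Hilbert space. This excludes curved manifolds [9, 13]. Failure at every single $\lambda$ is known for spaces containing an isometric circle [4] and for closed manifolds that are not simply connected [14].

The closest work is that of Da Costa, Mostajeran, Ortega and Said [5]. They prove failure at every $\lambda$ on non-Euclidean symmetric spaces, apart from some low-dimensional cases treated numerically. They also compute the sign-changing spherical transform of the kernel on $\mathbb H^3$. Related formulas for complex covariance matrices appear in [18], and geodesic Matérn kernels on positive definite matrices are studied in [16]. These results do not locate the transition for a random sample.

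A separate literature analyzes high-dimensional kernel random matrices through expansions in Hadamard powers [7, 10]. It deals with Euclidean distances and inner products. We use such expansions in part of our argument.

### 1.2 Overview of Main Results and Contributions

- Under negative curvature, we locate the threshold up to constants on all irreducible symmetric spaces of noncompact type. For $\lambda$ below one sixth of the magnitude of the Ricci curvature, the matrix is positive semidefinite only if all its off-diagonal entries are very small.
- On real hyperbolic space, we show that the constant $1/6$ is exact.
- On the sphere, we show that positivity begins at $\lambda\asymp\log n/\log d$, long before the matrix approaches the identity.
- We characterize the spreads for which the median heuristic gives a positive definite matrix.

To our knowledge, these are the first matching bounds for this problem for random samples in growing dimension.

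### 1.3 Organization and Notation

Section 2 introduces the model and Section 3 states the results. Appendix A collects preliminary facts, Appendix B contains the proofs, and Appendix C describes the limits of the results.

We write $\mathbf A\circ\mathbf B$ for the Hadamard product, $\mathbf A^{\circ k}$ for a Hadamard power, and $\|\mathbf A\|$ for the operator norm. An event holds *with high probability* if its probability tends to one. Positive constants $c,C$ may change between lines. Unless called absolute, they may depend on the fixed parameters $b$ and $\varepsilon$ below. All $o(\cdot)$ terms are uniform in $\lambda$ over the range under discussion.

## 2. Geometric Setting and Sampling Model

Let $\mathcal P_N$ be the cone of real positive definite $N\times N$ matrices, with the affine-invariant distance $\|\log(x^{-1/2}yx^{-1/2})\|_F$. Let $\mathcal N$ be the class consisting of these cones and all irreducible symmetric spaces of noncompact type. It contains the real, complex and quaternionic hyperbolic spaces and the Siegel spaces.

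Let $R$ be the largest absolute Ricci curvature of $\mathcal M$ on unit vectors. Then $R=d-1$ on the unit sphere $\mathbb S^d$ and on the hyperbolic space $\mathbb H^d$ of curvature $-1$. On $\mathcal P_N$ we have $R=N/4$ and $d=N(N+1)/2$.

We sample from the heat kernel, an intrinsic analogue of the isotropic normal law. Let $Z_s$ be Brownian motion with generator $\Delta$, started at a point $o$, and let $p_s$ be its density.

**Assumption 1.** Condition (2) holds. The points $x_1,\dots,x_n$ are independent with density $p_t$, where $d^{-b}\le Rt\le d^{b}$ for a fixed $b>0$.

We measure the spread by

$$h=\mathbb E\,\mathrm{dist}(x_1,x_2)^2 .$$

Assumption 1 allows the spread to be much smaller or much larger than the curvature scale.

## 3. Theoretical Properties: Thresholds and Interpretations

### 3.1 Threshold under Negative Curvature

**Theorem 1.** *Suppose Assumption 1 holds and $\mathcal M\in\mathcal N$. Fix $\varepsilon\in(0,1)$. There are a constant $C=C(b)$ and an absolute constant $C_*$ such that, with high probability, the following hold simultaneously for all $\lambda>0$.*

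1. *(Indefiniteness) The matrix $\mathbf K_\lambda$ has a negative eigenvalue if*
$$\lambda\le\min\Big\{(1-\varepsilon)\frac R6,\ \frac{\log n-C\log d}{h}\Big\}.$$
2. *(Diagonal dominance) If $\lambda\ge(1+\varepsilon)\log n/h$, then $\|\mathbf K_\lambda-\mathbf I\|\le n^{-\varepsilon/2}$.*
3. *(Positivity above the Ricci scale) The matrix $\mathbf K_\lambda$ is positive definite if $\lambda\ge C_*R$.*
4. *(Exact constant) On $\mathbb H^d$, it is positive definite if $\lambda\ge(1+\varepsilon)R/6$.*

Let $\lambda_n^*$ be the infimum of those $\lambda_0$ for which $\mathbf K_\lambda$ is positive definite for every $\lambda>\lambda_0$. For $n\ge d^{2C}$, Theorem 1 gives $\lambda_n^*\asymp\min\{R,\log n/h\}$ with absolute constants. On $\mathbb H^d$, if $\log n/\log d\to\infty$, then

$$\frac{\lambda_n^*}{\min\{(d-1)/6,\ \log n/h\}}\longrightarrow1\quad\text{in probability.}$$

The theorem also limits the usefulness of positive matrices. Suppose that $\mathbf K_\lambda\succeq0$ and $\lambda\le(1-\varepsilon)R/6$. Then $\lambda h>\log n-C\log d$, so by (6) below every off-diagonal entry is at most $d^Cn^{-1+o(1)}$.

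**Remark 1.** A negative eigenvalue of a principal submatrix forces one for the whole matrix. Hence part 1 also holds for any mixture in which $p_t$ has a fixed positive weight, with $h$ the spread of that component.

### 3.2 Threshold under Positive Curvature

**Theorem 2.** *Suppose Assumption 1 holds and $\mathcal M=\mathbb S^d$. There are constants $c,C$ such that, if $Rt\le c$ and $n\ge d^C$, the following hold with high probability.*

1. *(Indefiniteness) The matrix $\mathbf K_\lambda$ has a negative eigenvalue for all $0<\lambda\le c\log n/\log d$.*
2. *(Positivity) It is positive definite for all $\lambda\ge C\log n/\log d$.*

Here $h\asymp Rt$, so the condition asks that the spread be at most a small constant. For comparison, take $n$ to be a large fixed power of $d$ and $h=d^{-1/2}$. The threshold is then of order $1$ on $\mathbb S^d$ and of order $\sqrt d\log d$ on $\mathbb H^d$, although both samples have vanishing diameter.

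### 3.3 Validity of the Median Heuristic

The median heuristic [11] sets $\lambda=1/h_n$, where $h_n$ is the median of the squared pairwise distances. By (6) below, $h_n=(1+o(1))h$ with high probability. Both theorems hold simultaneously in $\lambda$, so they apply to this random choice.

**Corollary 1.** *Suppose Assumption 1 holds, $n\ge d^C$ for a sufficiently large $C$, and $\lambda=1/h_n$. The following conclusions hold with high probability.*

| Space | Positive definite if | Negative eigenvalue if |
|---|---|---|
| $\mathbb H^d$ | $(d-1)h\le6-\varepsilon$ | $(d-1)h\ge6+\varepsilon$ |
| any $\mathcal M\in\mathcal N$ | $Rh\le c$ | $Rh\ge6+\varepsilon$ |
| $\mathbb S^d$ with $Rt\le c$ | $h\le c\log d/\log n$ | $h\ge C\log d/\log n$ |

### 3.4 Proof Strategy and Novelty

For a positive definite invariant kernel, the mean kernel value between $o$ and $Z_s$ is log-convex in $s$. Under negative curvature, Brownian motion escapes faster than diffusively. We show that this makes the mean strictly log-concave in the range of part 1, and that polynomially many samples detect it. The speed of random walks is a classical obstruction to Hilbert space embeddings [2, 17]. Our argument is a second-order version of that idea at a fixed bandwidth.

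For part 3, we embed $\mathcal M$ in a cone of Hermitian matrices and show that the negative part of the kernel is exponentially small when $\lambda\ge CR$. This alone does not give positivity. We obtain positivity by continuing the quadratic form analytically in $\lambda$.

For the sphere, we treat the squared distance to $o$ as an additional coordinate and factor the kernel into Hadamard products. This gives a finite-degree, dimension-free analogue of the positivity of high powers of Hermitian kernels [3]. On $\mathbb H^d$, the additional coordinate enters with the wrong sign. Factoring out a Gegenbauer generating kernel corrects the sign exactly when $\lambda/R$ exceeds $1/6$.

## Appendix A. Preliminary Results

Throughout, $r(x)=\mathrm{dist}(o,x)$, $r_i=r(x_i)$ and $h_s=\mathbb E\,r(Z_s)^2$. We set

$$\delta=\sqrt{\log n/d},\qquad m=\lceil4\log(2n)/\log d\rceil .$$

Then $\delta=o(d^{-1/4})$, $nd^{-m/4}\le1/2$ and $m\asymp\log n/\log d$.

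### A.1 Facts on Symmetric Spaces

We use the following standard facts [12]. A function is *radial* if it is invariant under the stabilizer of $o$. Convolution of radial functions and measures is commutative. In particular, the distance between independent points with densities $p_s$ and $p_{s'}$ has the law of $r(Z_{s+s'})$. Thus $h=h_{2t}$.

Let $\mathcal M\in\mathcal N$ have rank $\ell$. A radial function depends only on a vector $a=a(x)$ in the closed Weyl chamber of $\mathbb R^\ell$. The map $x\mapsto a(x)$ is $1$-Lipschitz, and $|a|=r$. For radial $F$,

$$\Delta F=\Delta_aF+\sum_{\alpha>0}m_\alpha\coth\langle\alpha,a\rangle\,\langle\alpha,\nabla F\rangle ,\tag{3}$$

where $\alpha$ runs over the positive roots, with multiplicities $m_\alpha$ summing to $d-\ell$. Moreover,

$$\sum_{\alpha>0} m_\alpha\langle\alpha,v\rangle^2=-\mathrm{Ric}(v,v)\le R|v|^2,$$

with equality on the span of the roots. Put $\rho=\frac12\sum_{\alpha>0} m_\alpha\alpha$.

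**Lemma 1.** *For large $d$, the metric of $\mathcal M\in\mathcal N$ can be rescaled so that $\mathcal M$ embeds, preserving distances, in the cone $\mathcal P_N^{\mathbb C}$ of Hermitian positive definite matrices. With absolute constants,*

$$N\le CR,\qquad c\sqrt d\le R\le Cd,\qquad |\alpha|\le C,\qquad \ell\le C\sqrt d,\qquad |\rho|^2\ge cRd .$$

*Proof.* We use the classification [12, first volume, Ch. X]. The exceptional spaces have bounded dimension. Every other space is the orbit of the identity under a classical subgroup of $GL(N,\mathbb C)$ closed under adjoints. It is therefore totally geodesic and convex in $\mathcal P_N^{\mathbb C}$, and we give it the induced metric.

Up to a common factor of order one, the positive roots are either the $e_i-e_j$, or the $e_i\pm e_j$ possibly together with the $e_i$ and $2e_i$. All multiplicities are at most $4$, except the multiplicity $\mu$ of $e_i$. Set $\mu=0$ if this root is absent. Then $N\asymp R\asymp\ell+\mu$, $d\asymp\ell(\ell+\mu)$ and $|\rho|^2\asymp\ell(\ell+\mu)^2$. ∎

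Theorem 1 is invariant under rescaling, so we use this normalization for parts 1–3.

Let $f(s)=s\coth s$. This function is even and convex, with $|f'|\le1$, $f''(0)=2/3$ and $1\le f(s)\le1+\min\{s^2/3,|s|\}$. By (3),

$$\Delta r^2=2\ell+2u,\qquad u=\sum_{\alpha>0}m_\alpha f(\langle\alpha,a\rangle).$$

The Cauchy–Schwarz inequality gives

$$|\nabla u|\le\sqrt{Rd},\qquad 2d\le\Delta r^2\le2d+2\min\{Rr^2/3,\ \sqrt{Rd}\,r\}.\tag{4}$$

Since $\partial_sh_s=\mathbb E\,\Delta r^2(Z_s)$, the function $h_s$ is increasing. For $s\le2t$, (4) and Assumption 1 give

$$s\le\frac{h_s}{2d},\qquad |h-2h_t|\le\frac{CRh^2}{d},\qquad d^{-C}\le h\le C(dt+Rdt^2)\le d^{C}.\tag{5}$$

**Lemma 2.** *Everywhere on $\mathcal M$, we have $\Delta u\ge cRd$ and $\Delta u\ge(2/3-Cr^2)R(d-\ell)$.*

*Proof.* By continuity, we may work in the open chamber. Since $u$ is convex in $a$, we may drop $\Delta_au$ from (3). Fix $\alpha>0$, with reflection $s_\alpha$, and write

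$$\langle\alpha,\nabla u\rangle=\sum_{\beta>0}m_\beta\langle\alpha,\beta\rangle f'(\langle\beta,a\rangle).$$

If $s_\alpha\beta>0$, pair $\beta$ with $s_\alpha\beta$. The pair contributes a nonnegative amount because $f'$ is increasing. It contributes zero to $\langle\alpha,2\rho\rangle$.

If $s_\alpha\beta<0$, pair $\beta$ with $\beta'=-s_\alpha\beta$. Then $\langle\alpha,\beta'\rangle=\langle\alpha,\beta\rangle>0$, and $\beta+\beta'$ is a positive integer multiple of $\alpha$. So one of $\langle\beta,a\rangle$ and $\langle\beta',a\rangle$ is at least $\langle\alpha,a\rangle/2$. Hence

$$\langle\alpha,\nabla u\rangle\ge f'(\langle\alpha,a\rangle/2)\,\langle\alpha,\rho\rangle .$$

Since $\inf_{s>0}f'(s/2)\coth s>0$, summing over $\alpha$ gives $\Delta u\ge c|\rho|^2\ge cRd$.

For the second bound, note that $\langle\alpha,\nabla u\rangle$ vanishes on the wall $\alpha^\perp$. Along the perpendicular segment from the wall to $a$, its derivative in the direction $\alpha/|\alpha|^2$ is

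$$|\alpha|^{-2}\sum_{\beta>0}m_\beta\langle\alpha,\beta\rangle^2f''\ge(2/3-Cr^2)R .$$

Thus $\langle\alpha,\nabla u\rangle\ge(2/3-Cr^2)R\langle\alpha,a\rangle$. Now use $\coth s\ge1/s$ and sum over $\alpha$. ∎

### A.2 Concentration Inequalities

**Lemma 3.** *Let $\mathcal M\in\mathcal N$ or $\mathcal M=\mathbb S^d$. If $F$ is radial and $1$-Lipschitz, then $\mathbb E\exp\{\theta(F(Z_s)-\mathbb EF(Z_s))\}\le e^{\theta^2s}$ for all real $\theta$.*

*Proof.* By commutativity of convolution, $e^{v\Delta}F$ is an average of translates of $F$ by isometries. It is therefore $1$-Lipschitz. So the martingale $(e^{(s-v)\Delta}F)(Z_v)$, $0\le v\le s$, has quadratic variation at most $2s$. ∎

In particular, $\mathrm{Var}\,r(Z_s)\le2s$. On the sphere, $\mathbb E\cos r(Z_s)=e^{-ds}$, so $h_s\asymp ds$ when $ds\le1$. Lemma 3, (5) and a union bound now show that, in the setting of either theorem, with high probability

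$$r_i^2=(1+O(\delta))h_t,\qquad \mathrm{dist}(x_i,x_j)^2=(1+O(\delta))h\qquad\text{for all }i\ne j.\tag{6}$$

On $\mathbb S^d$ and $\mathbb H^d$, put $z_i=\exp_o^{-1}x_i$. The directions $z_i/r_i$ are uniform and independent of the radii. Hence, with high probability,

$$|\langle z_i,z_j\rangle|\le C\delta h_t\qquad\text{for all }i\ne j.\tag{7}$$

### A.3 Tools from Linear Algebra

By Schur's theorem, $\mathbf A\circ\mathbf B\succeq0$ whenever $\mathbf A,\mathbf B\succeq0$. The product is positive definite if, in addition, $\mathbf A$ is positive definite and $\mathbf B$ has positive diagonal. We use three consequences.

- **(S1)** The entrywise exponential of a positive semidefinite matrix is positive semidefinite.
- **(S2)** If $\mathbf A,\mathbf B\succeq-\eta\mathbf I$ have diagonal entries at most $D$, then $\mathbf A\circ\mathbf B\succeq-(2D\eta+\eta^2)\mathbf I$. To see this, expand $(\mathbf A+\eta\mathbf I)\circ(\mathbf B+\eta\mathbf I)$.
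- **(S3)** If $\mathbf K_\lambda$ has a negative eigenvalue for all $\lambda\in[\Lambda/2,\Lambda]$, then it has one for all $0<\lambda\le\Lambda$. This follows from $\mathbf K_{k\lambda}=\mathbf K_\lambda^{\circ k}$, as in [4].

## Appendix B. Proof of Main Theoretical Results

### B.1 Indefiniteness and Diagonal Dominance: Proof of Theorem 1, Parts 1 and 2

Part 2 follows from (6), since every off-diagonal entry is then at most $n^{-1-\varepsilon/2}$. For part 1, put $g=e^{-\lambda r^2}$ and $A(s)=\mathbb E\,g(Z_s)$.

**Lemma 4.** *Let $\lambda\le\min\{(1-\varepsilon)R/6,\log n/h\}$ and $s\in[t,2t]$. For large $d$,*

$$A(s)\ge e^{-\lambda h_s},\qquad \mathbb E\,g(Z_s)^2\le2e^{-2\lambda h_s},\qquad(\log A)''(s)\le-c\lambda Rd .$$

*Proof.* The first bound is Jensen's inequality. Let $\bar r=\mathbb E\,r(Z_s)$, so that $h_s-2s\le\bar r^2\le h$. Since $r^2\ge\bar r^2+2\bar r(r-\bar r)$, Lemma 3 gives

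$$\mathbb Eg^2\le\exp(-2\lambda h_s+4\lambda s+16\lambda^2hs).$$

By (5), the last two terms are $O(\log^2n/d)=o(1)$. This proves the second bound. Consequently, the tilted expectation $\mathbb E_*Y=\mathbb E[gY]/\mathbb Eg$ satisfies

$$\mathbb E_*|Y|\le\sqrt2\,(\mathbb EY^2)^{1/2}.\tag{8}$$

Set $U=\Delta g/g=4\lambda^2r^2-2\lambda(u+\ell)$. Then

$$\Delta^2g/g=U^2+\Delta U-2\lambda\langle\nabla U,\nabla r^2\rangle .$$

The functions $g,\Delta g,\Delta^2g$ are bounded, so $A'=\mathbb E\Delta g$ and $A''=\mathbb E\Delta^2g$. We use (4) and discard the nonpositive term $-8\lambda^3|\nabla r^2|^2$. This gives

$$(\log A)''\le\mathrm{Var}_*U+16\lambda^2\sqrt{Rd}\,\mathbb E_*r+8\lambda^2d-2\lambda\,\mathbb E_*\Delta u.\tag{9}$$

By Lemma 3, (4) and (5),

$$\|r^2-\bar r^2\|_{L^4}\le Ch/\sqrt d,\qquad\|u-\mathbb Eu\|_{L^4}\le C\sqrt{Rh}.$$

By (8), the sum of the first two terms in (9), divided by $\lambda Rd$, is therefore at most

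$$C\bigg\{\frac\lambda R\Big(\frac{\lambda h}d\Big)^2+\frac{\lambda h}d+\Big(\frac\lambda R\cdot\frac{\lambda h}d\Big)^{1/2}\bigg\}=o(1).$$

It remains to compare the last two terms in (9). If $\lambda\le c_1R$ for a small constant $c_1$, the first bound of Lemma 2 proves the claim.

Otherwise $h\le\log n/(c_1R)=o(1)$, by (2) and Lemma 1. By (8), $r\to0$ in tilted probability. Lemma 2 then gives $2\lambda\mathbb E_*\Delta u\ge(4/3-o(1))\lambda Rd$. On the other hand, $8\lambda^2d\le\frac43(1-\varepsilon)\lambda Rd$. ∎

We now pass to the sample. When $\mathrm{Ric}\ge-R$, the Li–Yau inequality [15] with parameter $2$ implies

$$\partial_s\log p_s\ge-d/s-2dR .$$

Put $\tau=\min\{t,1/R\}/(4d)$. Integrating over $[t-\tau,t]$ shows that the weight $w=p_{t-\tau}/p_t$ satisfies $0<w\le e$.

For a constant $C_1$ chosen below, let

$$\Lambda=\min\{(1-\varepsilon)R/6,\ (\log n-C_1\log d)/h\}.$$

We prove part 1 with $C=C_1+1$. We may assume $n\ge d^{C_1+1}$, since otherwise the claim is vacuous. By (S3), it suffices to consider $\lambda\in[\Lambda/2,\Lambda]$.

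By (5) and Assumption 1, both $\lambda$ and $\tau$ are bounded below by powers of $1/d$ that do not depend on $C_1$. Hence Lemma 4 gives

$$A(2t)A(2t-2\tau)\le e^{-\gamma}A(2t-\tau)^2,\qquad\gamma=d^{-b_1},\tag{10}$$

where $b_1$ depends only on $b$. Take $C_1=3b_1+1$. For $k,l\in\{0,1\}$, define

$$Q_{kl}=\frac1{n(n-1)}\sum_{i,j}w(x_i)^kw(x_j)^l\,\mathbf K_\lambda(i,j).$$

The terms with $i\ne j$ form a U-statistic with mean $A(2t-(k+l)\tau)\ge e^{-\lambda h}$. By Lemma 4, its variance is at most $Ce^{-2\lambda h}/n$. The diagonal terms contribute at most $C/n\le Cd^{-C_1}e^{-\lambda h}$. By Chebyshev's inequality, with probability at least $1-C/(n\gamma^2)$, each $Q_{kl}$ is within a factor $e^{\pm\gamma/10}$ of $A(2t-(k+l)\tau)$.

Apply this on a grid of mesh $\gamma/(20h)$ in $[\Lambda/2,\Lambda]$. The total failure probability is at most $C\log n/(n\gamma^3)=o(1)$. On the event (6), moving $\lambda$ to the nearest grid point changes each entry by a factor within $e^{\pm\gamma/10}$. So (10) yields

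$$Q_{00}Q_{11}\le e^{-\gamma/5}Q_{01}^2\qquad\text{for all }\lambda\in[\Lambda/2,\Lambda].$$

This violates the Cauchy–Schwarz inequality for a positive semidefinite matrix. ∎

### B.2 Positivity above the Ricci Scale: Proof of Theorem 1, Part 3

**Lemma 5.** *There is an absolute $C$ such that, for $\lambda\ge CN$, the kernel $e^{-\lambda\,\mathrm{dist}^2}$ on $\mathcal P_N^{\mathbb C}$ is a difference $K^+-K^-$ of positive semidefinite kernels with $|K^-|\le e^{-\lambda}$.*

*Proof.* Let $e^{a_1},\dots,e^{a_N}$ be the eigenvalues of $x^{-1}y$, so that $\mathrm{dist}(x,y)=|a|$. For $\xi\in\mathbb R^N$, the spherical function

$$\varphi_\xi(x,y)=c_N\frac{\det(e^{\mathrm i\xi_ja_k})}{\prod_{j<k}(\xi_j-\xi_k)\sinh\frac{a_j-a_k}2}$$

is a positive semidefinite kernel with unit diagonal, for a suitable normalizing constant $c_N$. This is the Gelfand–Naimark formula [12, second volume, Ch. IV]. Define

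$$W(\xi)=e^{-4\lambda|\xi|^2}\prod_{j<k}(\xi_j-\xi_k)\sin(\xi_j-\xi_k).$$

We first verify the identity below; compare [5, 18]:

$$\int\varphi_{4\lambda\xi}(x,y)\,W(\xi)\,\mathrm d\xi=e^{-\lambda|a|^2}\int W.\tag{11}$$

Let $\omega_j=(N+1)/2-j$. By the Weyl denominator formula, $\prod_{j<k}\sin(\xi_j-\xi_k)$ is proportional to $\sum_\pi\mathrm{sgn}(\pi)e^{2\mathrm i\langle\pi\omega,\xi\rangle}$, where $\pi$ runs over permutations. Gaussian integration shows that the left side of (11) is proportional to

$$\frac{\sum_\pi\mathrm{sgn}(\pi)\exp\{-\lambda|a|^2-\langle\pi\omega,a\rangle\}}{\prod_{j<k}\sinh\frac{a_j-a_k}2}.$$

By the same formula, this is a constant multiple of $e^{-\lambda|a|^2}$. Setting $x=y$ identifies the constant.

Now consider the probability law proportional to $|W|$. Given the other coordinates, $\xi_1$ has density proportional to $e^{-4\lambda s^2}|J(s)|$, where

$$J(s)=\prod_{k\ge2}\frac{(s-\xi_k)\sin(s-\xi_k)}{1+|\xi_k|}.$$

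We have $|J(s)|\le(1+|s|)^N$. Bounding each factor separately gives $\int_{-1/2}^{1/2}\log|J|\ge-CN$. By Jensen's inequality, the normalizing integral is at least $e^{-\lambda-CN}$. Therefore $\mathbb P(|\xi_1|\ge1)\le e^{-3\lambda+CN}$.

Since $W\ge0$ on $[-1,1]^N$, the probability $\eta$ that $W<0$ is at most $e^{-2\lambda}$ when $\lambda\ge CN$. Split $W$ into its positive and negative parts in (11). The resulting kernel $K^-$ has diagonal $\eta/(1-2\eta)\le e^{-\lambda}$, and this bounds all its entries. ∎

We now prove part 3 on the event (6). By part 2, we may assume $C_*R\le\lambda\le2\log n/h$, with $C_*\ge2$. Then

$$Rh\le\log n,\qquad h=o(1),\qquad\log n=o(\lambda).$$

Define the $n\times n$ matrices

$$\mathbf B=\big(r_i^2+r_j^2-\mathrm{dist}(x_i,x_j)^2\big),\qquad\mathbf E_\mu=\big(e^{\mu B_{ij}}\big).$$

The matrix $\mathbf E_\lambda$ is congruent to $\mathbf K_\lambda$ by a positive diagonal matrix. By (5) and (6),

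$$h/2\le B_{ii}\le2h,\qquad|B_{ij}|\le C\delta h\le d^{-1/4}h/2\quad(i\ne j).\tag{12}$$

Choose $C_*$ so large that Lemmas 1 and 5 apply to every $\mu\in[\lambda/4,\lambda]$. For a unit vector $v$, apply Lemma 5 with coefficients $v_ie^{\mu r_i^2}$ at the points $x_i$ and $-\sum_iv_i$ at $o$. This gives

$$v^\top(\mathbf E_\mu-\mathbf1\mathbf1^\top)v\ge-4ne^{-\mu+o(\lambda)} .$$

Hence $\mathbf E_\mu\succeq\mathbf E_\mu-\mathbf1\mathbf1^\top\succeq-e^{-\lambda/5}\mathbf I$. The diagonal entries of these matrices are at most $e^{o(\lambda)}$. So for $\mu\in[\lambda/4,\lambda/2]$, (S2) yields

$$\mathbf E_\lambda-\mathbf E_\mu=\mathbf E_\mu\circ(\mathbf E_{\lambda-\mu}-\mathbf1\mathbf1^\top)\succeq-e^{-\lambda/6}\mathbf I.$$

Suppose that $v^\top\mathbf E_\lambda v\le0$ for some unit vector $v$. Then the entire function $q(\mu)=v^\top\mathbf E_\mu v$ satisfies $|q|\le e^{-\lambda/6}$ on $[\lambda/4,\lambda/2]$. It also satisfies $|q|\le ne^{2\lambda h}=e^{o(\lambda)}$ on the disc $|\mu|\le\lambda$.

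Slit this disc along $[\lambda/4,\lambda/2]$. By scaling, the harmonic measure of the slit from any point with $|\mu|\le\lambda/8$ is at least an absolute constant. Since $\log|q|$ is subharmonic, $|q|\le e^{-c\lambda}$ on that smaller disc. Cauchy's estimate and $m\le\lambda/8$ give $|q^{(m)}(0)|\le e^{-c\lambda}$.

On the other hand, (12), (5) and Gershgorin's theorem give

$$q^{(m)}(0)=v^\top\mathbf B^{\circ m}v\ge\tfrac12(h/2)^m\ge n^{-C}=e^{-o(\lambda)}.$$

This is a contradiction. ∎

### B.3 Hadamard Factorization: Proof of Theorem 1, Part 4, and Theorem 2, Part 2

**Lemma 6.** *Let $\Phi(v,v',s)=\sum\phi_{jkl}v^jv'^ks^l$ be a real power series, symmetric in $v$ and $v'$. Suppose that $|\phi_{jkl}|\le C_0^{j+k+l}$ for $j+k+l\ge1$, and that $\phi_{001},\phi_{110}\ge c_0>0$. Let $y_i=(v_i,z_i)\in\mathbb R\times\mathbb R^d$ satisfy*

$$\vartheta\le|y_i|\le2\vartheta,\qquad|\langle y_i,y_j\rangle|\le d^{-1/4}\vartheta^2\quad(i\ne j).$$

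*If $0<\vartheta\le c$ and $\lambda\ge Cm$, then the matrix $\big(e^{\lambda\Phi(v_i,v_j,\langle z_i,z_j\rangle)}\big)$ is positive definite. The constants depend only on $c_0$ and $C_0$.*

*Proof.* We may take $C_0\ge1$. Terms depending only on $v$ or only on $v'$ produce a positive diagonal congruence, so we discard them. Write $\boldsymbol\Phi$ for the matrix of the remaining series, and put $\mathbf S=(\langle y_i,y_j\rangle)$. All series below converge when $\vartheta$ is small.

For $\xi\in\mathbb R^n$, let $M_p=\|\sum_i\xi_iy_i^{\otimes p}\|$, so that $M_p^2=\xi^\top\mathbf S^{\circ p}\xi$. The quadratic form of the monomial $v^jv'^ks^l$ is

$$\Big\langle\sum_i\xi_iv_i^jz_i^{\otimes l},\ \sum_i\xi_iv_i^kz_i^{\otimes l}\Big\rangle .$$

Its absolute value is at most $M_{j+l}M_{k+l}$. At most $2^{p+q}$ monomials have $(j+l,k+l)=(p,q)$. With $T=\sum_{p\ge2}(2C_0)^pM_p$, we obtain

$$\xi^\top\boldsymbol\Phi\xi\ge c_0M_1^2-4C_0M_1T-T^2\ge\frac{c_0}2\Big(M_1^2-\sum_{p\ge2}C_2^pM_p^2\Big)$$

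for some $C_2\ge1$. The last step uses Young's inequality and $T^2\le\sum_{p\ge2}(8C_0^2)^pM_p^2$.

Let $H(s)=s-\sum_{p\ge2}C_2^ps^p$ and $\mu=c_0\lambda/2$. We have shown that $\lambda\boldsymbol\Phi-\mu\big(H(S_{ij})\big)\succeq0$. By (S1) and Schur's theorem, it suffices to prove that

$$\sum_{k\ge0}e_k\mathbf S^{\circ k}\ \text{ is positive definite},\qquad\text{where }\ e^{\mu H(s)}=\sum_{k\ge0} e_ks^k .$$

Differentiating the last identity gives

$$(k+1)e_{k+1}=\mu\Big(e_k-\sum_{p=2}^{k+1}pC_2^pe_{k+1-p}\Big),\qquad e_0=1.$$

Choose $c_2\le1/2$ with $\sum_{p\ge2}pC_2^p(2c_2)^{p-1}\le1/2$. We claim that $e_k\ge\mu e_{k-1}/(2k)$ for $1\le k\le c_2\mu$. If this holds up to $k$, then $0<e_{k+1-p}\le(2c_2)^{p-1}e_k$, and the recursion gives the claim for $k+1$. In particular, $e_k\ge1$ for $k\le c_2\mu$.

For $k>c_2\mu$, Cauchy's estimate on $|s|=1/(2C_2)$ gives $|e_k|\le e^\mu(2C_2)^k\le C^k$. Gershgorin's theorem gives

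$$\mathbf S^{\circ m}\succeq\tfrac12\vartheta^{2m}\mathbf I,\qquad\|\mathbf S^{\circ k}\|\le2(2\vartheta)^{2k}\quad(k\ge m).$$

If $c_2\mu\ge2m$, the smallest eigenvalue of $\sum_k e_k\mathbf S^{\circ k}$ is therefore at least

$$\tfrac12\vartheta^{2m}-2\sum_{k>2m}(C\vartheta^2)^k .$$

This is positive for small $\vartheta$. ∎

Let $\kappa=1$ on $\mathbb S^d$ and $\kappa=-1$ on $\mathbb H^d$. By the law of cosines, near the origin

$$\mathrm{dist}(\exp_oz,\exp_oz')^2=\Psi_\kappa(|z|^2,|z'|^2,\langle z,z'\rangle).$$

The function $\Psi_\kappa$ is analytic, does not depend on $d$, and has the expansion

$$\Psi_\kappa(v,v',s)=v+v'-2s-\tfrac\kappa3(vv'-s^2)+\text{terms of degree at least three}.$$

Put $y_i=(r_i^2-h_t,z_i)$ and $\vartheta=\frac23\sqrt{h_t}$. When $h_t$ is small, (6) and (7) give the conditions on $y_i$ in Lemma 6.

**The sphere.** The function $\Phi=-\Psi_1$ has $\phi_{001}=2$ and $\phi_{110}=1/3$. Re-expand it about $(h_t,h_t,0)$. For $h_t\le c$, continuity and Cauchy's estimates give the hypotheses of Lemma 6 with uniform constants. This proves part 2 of Theorem 2.

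**Hyperbolic space.** By part 2 of Theorem 1, we may assume $(1+\varepsilon)R/6\le\lambda\le2\log n/h$. Then $h=o(1)$. Set $\chi=3/(1+\varepsilon)$. Since $\chi<3$, we can fix $\zeta$ with $(3\chi)^{-1/2}<\zeta<1/\chi$. Let $\nu=\chi\lambda\ge(d-1)/2$, and define

$$L(z,z')=\big(1-2\zeta\langle z,z'\rangle+\zeta^2|z|^2|z'|^2\big)^{-\nu}=\sum_{k\ge0}(\zeta|z||z'|)^k\,C_k^\nu\Big(\frac{\langle z,z'\rangle}{|z||z'|}\Big).$$

For $\nu\ge d/2-1$, the Gegenbauer polynomial $C_k^\nu$ is a nonnegative combination of the polynomials $C_j^{d/2-1}$ [1, Sec. 7.1]. These are positive semidefinite kernels on $\mathbb S^{d-1}$ by the addition formula [6, Ch. 1]. Hence $L$ is positive semidefinite near the origin.

Now $e^{-\lambda\Psi_{-1}}=L\cdot e^{\lambda\Phi}$, where

$$\Phi=-\Psi_{-1}+\chi\log(1-2\zeta s+\zeta^2vv').$$

By the choice of $\zeta$,

$$\phi_{001}=2-2\chi\zeta>0,\qquad\phi_{110}=\chi\zeta^2-\tfrac13>0 .$$

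The function $\Phi$ depends only on $\varepsilon$, and $\lambda/m\to\infty$. After re-expansion about $(h_t,h_t,0)$, Lemma 6 applies. Schur's theorem completes the proof of part 4. ∎

### B.4 Indefiniteness on the Sphere: Proof of Theorem 2, Part 1

**Lemma 7.** *Let $G(\xi)=\exp(-\lambda\arccos^2\xi)$. There is an absolute $C_3$ such that $G^{(l)}\le-1$ on $[0,1]$ whenever $\lambda\ge1$ and $l\ge C_3\lambda$ is even.*

*Proof.* The function $G$ is holomorphic off $(-\infty,-1]$. Use Cauchy's formula on the image under $\cos$ of the polygonal path $\Gamma$ with successive vertices $-3\mathrm i$, $\pi-3\mathrm i$, $\pi+3\mathrm i$, $3\mathrm i$. Integrate by parts once. The boundary terms cancel, and we obtain

$$\frac{G^{(l)}(\xi)}{l!}=-\frac{\lambda}{\pi\mathrm il}\int_\Gamma\theta\,e^{-\lambda\theta^2}(\xi-\cos\theta)^{-l}\,\mathrm d\theta.$$

On the horizontal sides, $|\xi-\cos\theta|\ge\sinh3-1>9$. For large $C_3$, these sides contribute $O(8^{-l})$ to the integral.

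Near the vertical side, the integrand is $\theta e^{-lS(\theta)}$, where

$$S(\theta)=(\lambda/l)\theta^2+\log(\xi-\cos\theta).$$

When $\lambda/l=0$, the function $S(\pi+\mathrm iy)=\log(\xi+\cosh y)$ has a unique, nondegenerate minimum at $y=0$. So for small $\lambda/l$, uniformly in $\xi\in[0,1]$, there is a real critical point $\theta_0$ near $\pi$ such that

$$S(\theta_0)\le\log3,\qquad S''(\theta_0)\le-c,\qquad\mathrm{Re}\,S(\theta_0+\mathrm iy)\ge S(\theta_0)+cy^2\quad(|y|\le3).$$

Shift the vertical side to pass through $\theta_0$. By Laplace's method, it contributes

$$\mathrm i\,\theta_0\Big(\frac{2\pi}{l|S''(\theta_0)|}\Big)^{1/2}e^{-lS(\theta_0)}\big(1+O(l^{-1/2})\big).$$

Therefore $G^{(l)}(\xi)\le-c\,l!\,l^{-3/2}3^{-l}\le-1$ for large $C_3$. ∎

Let $\Lambda=c\log n/\log d$, and take $n\ge d^C$ with $C$ so large that $\Lambda\ge2$. By (S3), it suffices to consider $\lambda\in[\Lambda/2,\Lambda]$. Let $l$ be the smallest even integer at least $C_3\Lambda$.

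Condition on radii satisfying (6). By the pigeonhole principle, a set $I$ of at least $\sqrt n/2$ samples has radii within $n^{-1/2}$ of a common value $r_0$. This value satisfies $cd^{-b}\le r_0^2\le(\pi/4)^2$. The directions remain independent and uniform. Denote their inner products by $T_{ij}$, and put

$$k(T)=G(\cos^2r_0+T\sin^2r_0).$$

For $i,j\in I$, we have $|\mathbf K_\lambda(i,j)-k(T_{ij})|\le C\lambda n^{-1/2}$.

Let $P_l$ be the Gegenbauer polynomial of $\mathbb S^{d-1}$ normalized by $P_l(1)=1$. Then $|P_l|\le1$ and $(P_l(T_{ij}))\succeq0$. Let $T$ be the inner product of two independent uniform directions. Rodrigues' formula [6, App. B] and $l$ integrations by parts give

$$\mathbb E[k(T)P_l(T)]=\frac{\mathbb E[k^{(l)}(T)(1-T^2)^l]}{\prod_{j=0}^{l-1}(d-1+2j)}\le-\frac12\Big(\frac{\sin^2r_0}{2d}\Big)^l\le-n^{-1/10}.$$

The first inequality uses Lemma 7 and $\mathbb E(1-T^2)^l\ge1-l/d$. The second holds when the constant in $\Lambda$ is small enough in terms of $b$.

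By the bounded differences inequality, $|I|^{-2}\sum_{i,j\in I}k(T_{ij})P_l(T_{ij})$ is within $2n^{-1/8}$ of $\mathbb E[k(T)P_l(T)]$, except with probability $2e^{-cn^{1/4}}$. The entries are $\pi^2$-Lipschitz in $\lambda$, so a grid of mesh $1/n$ makes this estimate uniform. Hence, with high probability,

$$\sum_{i,j\in I}\mathbf K_\lambda(i,j)P_l(T_{ij})<0\qquad\text{for all }\lambda\in[\Lambda/2,\Lambda].$$

Two positive semidefinite matrices have a nonnegative trace inner product. So $\mathbf K_\lambda$ has a negative eigenvalue. ∎

## Appendix C. Some Further Discussions

The problem in [8] is posed for general metric spaces and exponential kernels. Our results concern the Gaussian kernel and heat-kernel samples in the regime (2). The upper and lower bounds match once $n$ exceeds a fixed power of $d$, and we have not optimized that power.

Outside $\mathbb H^d$, we place the constant at the Ricci scale between $1/6$ and $C_*$ but do not identify it. On the sphere, Theorem 2 requires the spread to be at most a small constant. Fixed dimensions and other compact spaces, such as Grassmannians, are not treated here.
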